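# Facet Coefficients of the Single-Generator Polytope Co-Optimizing Energy and Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong formulations for co-optimizing energy and reserves are built from facets of the single-generator polytope. In all single-generator inequalities of Huang, Pan, and Guan, the generation and reserve variables have coefficients 0 or ±1. In this paper, we ask whether every facet has this form. We study their model with one scenario, equal ramping rates in both directions, and a start-up/shut-down limit less than one ramp above the minimum output. We first show that the answer is yes if there are no reserves or if the generation range is at most two ramps. This threshold is exact when the minimum-up time is at least four. We then show that, for a sufficiently large range, either reserve product alone makes every integer vector appear among the coefficients of a facet. Finally, for every fixed generator with rational data, both reserve products, and a range above six ramps, we prove that the largest ratio between nonzero generation and reserve coefficients of a facet is $2^{\Theta(T)}$ for horizon $T$.

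*Key words:* unit commitment; regulation reserve; ramping; facets; convex hull

## 1. Introduction

System operators schedule energy and reserves together because both draw on the same generation capacity and ramping capability. The resulting unit commitment (UC) problems are solved by branch-and-cut, and their formulations are commonly strengthened one generator at a time. It is therefore useful to know what the facets of the single-generator polytope can look like.

Without ramping, convex hull descriptions are available for any horizon (Rajan and Takriti 2005, Gentile et al. 2017). With ramping, there are short-horizon convex hulls and multi-period facet families (Damcı-Kurt et al. 2016, Pan and Guan 2016, Tian et al. 2026, Elgersma et al. 2026), as well as results for special ramping rates and one-directional ramping (Pan and Guan 2017). Dynamic programming (Frangioni and Gentile 2006) leads to exact extended formulations (Knueven et al. 2018, Guan et al. 2018), but these do not display the facets in the original variables.

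Closest to our study, Huang et al. (2021a) include regulation-up and regulation-down reserves in the capacity and ramping constraints. They give convex hulls for two-period and certain three-period scenario trees, and many multi-period facets. Huang et al. (2021b) derive cutting planes for a related co-optimization model.

Huang et al. (2021a, Remark 1) observe that reserves make the problem considerably harder. Nevertheless, each of their single-generator inequalities has coefficients in $\{0,\pm1\}$ on the continuous variables, as do the familiar energy-only inequalities. This raises a question: *do reserves only add more facets of the same kind, or do they change the kind of facets that occur?* To our knowledge, it has not been studied. Our main contributions are as follows. They concern the one-scenario case of the model of Huang et al. (2021a), under its parameter assumptions.

1. All facets have coefficients in $\{0,\pm1\}$ on the continuous variables if there are no reserves, or if the generation range is at most twice the ramping rate (Theorem 1).
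2. With reserves, this property fails for every larger range when the minimum-up time is at least four. It fails for every minimum-up time when the generator can ramp up more than twice from its start-up limit (Theorem 2).
3. With either reserve product alone and a sufficiently large range, every integer vector occurs as the coefficients of consecutive generation variables in a facet (Theorem 3).
4. With both products and a range above six ramps, a fixed generator has facets with reserve coefficients $1,2,4,\dots,2^{\Omega(T)}$. For rational data, exponential growth is the worst possible (Theorem 4).

Thus, for the generators in item 4, inequalities with bounded integer coefficients on the continuous variables cannot describe the convex hull for all horizons.

Our arguments use the interval network of Frangioni and Gentile (2006) and Knueven et al. (2018), and classical uncrossing ideas (Hoffman 1963, Topkis 1978). Encoding arithmetic in the faces of a structured polytope also has precedents, such as De Loera and Onn (2006). What is new here is the mechanism by which reserves perform that arithmetic.

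The paper is organized as follows. Section 2 states the model. Section 3 treats the cases with unit coefficients, and Section 4 constructs facets with other coefficients. Section 5 concludes. The longer proofs are in the Supplement.

## 2. Mathematical Formulation

We consider periods $0,\dots,T$, and all intervals of periods are integer intervals. The generator has minimum-up (-down) time $L$ ($\ell$), maximum (minimum) output $\overline C$ ($\underline C$), ramping rate $V$, and start-up/shut-down limit $\overline V$. We write
$$C=\overline C-\underline C,\qquad a=\overline V-\underline C .$$
Following Huang et al. (2021a), we assume $0<a<V$ and $a+V<C$ throughout.

The binary variables $y_t$ and $u_t$ indicate online status and start-up. The nonnegative continuous variables are the output $r_t$ above the minimum and the regulation-up (-down) reserve $w_t^+$ ($w_t^-$). The set $P$ is defined by the following constraints, where those involving $t-1$ are imposed for $t\ge1$:

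$$
\begin{aligned}
&y_t-y_{t-1}\le y_k, &&t\le k\le\min\{T,t+L-1\}, &&\text{(1a)}\\
&y_{t-1}-y_t\le 1-y_k, &&t\le k\le\min\{T,t+\ell-1\}, &&\text{(1b)}\\
&y_t-y_{t-1}\le u_t\le\min\{y_t,1-y_{t-1}\}, && &&\text{(1c)}\\
&r_t-w_t^-\ge0,\quad r_t+w_t^+\le Cy_t, && &&\text{(1d)}\\
&r_t+w_t^+-r_{t-1}\le \overline V+(V-a)y_{t-1}-\underline C y_t, && &&\text{(1e)}\\
&r_{t-1}-r_t+w_t^-\le \overline V+(V-a)y_t-\underline C y_{t-1}. && &&\text{(1f)}
\end{aligned}
$$

This is set (2) of Huang et al. (2021a) on a tree with one scenario. We obtain $P^-$ by deleting $w^+$, $P^+$ by deleting $w^-$, and $P^0$ by deleting both. Each convex hull is full-dimensional in its own space. Indeed, the commitments with at most one status change affinely span the $(y,u)$-space, and the always-online commitment allows a full-dimensional set of continuous values.

We write $x$ for the vector of continuous variables. A facet has *unit coefficients* if, after scaling, its coefficients on $x$ lie in $\{0,\pm1\}$. No restriction is placed on the coefficients of $y$ and $u$.

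**Remark 1.** Since $\mathrm{conv}(P^-)$ and $\mathrm{conv}(P^+)$ are faces of $\mathrm{conv}(P)$, each of their facet inequalities is the restriction of a facet inequality of $\mathrm{conv}(P)$.

An interval $I=[h,k]$ is *admissible* if $h=0$, $k=T$, or $|I|\ge L$. Let $(y^I,u^I)$ be the commitment that is online exactly on $I$, and let $R(I)$ be the corresponding polytope of vectors $x$. In $R(I)$, the output vanishes outside $I$ and satisfies $0\le r_t\le C$ and $|r_t-r_{t-1}|\le V$, together with $r_h\le a$ if $h>0$ and $r_k\le a$ if $k<T$. Given $r$, the reserves vary independently over
$$0\le w_t^+\le \overline e_t-r_t,\qquad 0\le w_t^-\le r_t-\underline e_t. \tag{2}$$
Here $\underline e_0=0$ and $\underline e_t=\max\{r_{t-1}-V,0\}$ for $t\ge 1$. The bound $\overline e_t$ equals $\min\{r_{t-1}+V,C\}$ for $h<t\le k$ and vanishes outside $I$. Finally, $\overline e_h=a$ if $h>0$, and $\overline e_h=C$ if $h=0$.

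## 3. Unit Coefficients for Special Cases

In this section, we first describe the convex hull above a fixed fractional commitment and then use this description to restrict the facets.

A family of intervals is *uncrossed* if any two members that share at least $L$ periods are nested. For $(\bar y,\bar u)$ in the convex hull of the feasible commitments, its *fiber* is $\{x:(x,\bar y,\bar u)\in\mathrm{conv}(P)\}$.

**Proposition 1.** *For each such $(\bar y,\bar u)$, exactly one vector $\lambda\ge0$ indexed by admissible intervals has uncrossed support and satisfies $\sum_I\lambda_I(y^I,u^I)=(\bar y,\bar u)$. The fiber is the Minkowski sum $\sum_I\lambda_IR(I)$. The same holds for $P^0$, $P^-$, and $P^+$, with the corresponding variables deleted.*

*Proof.* See Supplement EC.1.1. □

Consequently, the continuous part of a facet is determined by the directions in which optimal schedules on single intervals can move. This gives the following result.

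**Theorem 1.** *Let $T$, $L$, and $\ell$ be arbitrary.*

*(a) Every facet of $\mathrm{conv}(P^0)$ has unit coefficients.*

*(b) If $C\le2V$, then every facet of $\mathrm{conv}(P)$, $\mathrm{conv}(P^-)$, and $\mathrm{conv}(P^+)$ has unit coefficients.*

*Proof.* See Supplement EC.1.2. □

Part (a) is our baseline. It shows that the coefficients constructed next are caused by the reserves.

## 4. Multi-Period Facets with Larger Coefficients

In this section, we develop a way to prescribe facet coefficients and apply it in three settings.

### 4.1. Certificates for Facet Coefficients

We call the transition from period $t-1$ to period $t$ *step* $t$ and write $\Delta_t=r_t-r_{t-1}$. Choose numbers $\theta_1,\dots,\theta_T$, disjoint sets $\mathcal A^-,\mathcal A^+\subseteq[1,T-2]$, and weights $\nu_t>0$ on these sets. Put $\nu_t=0$ elsewhere and define
$$\Lambda_{\theta,\nu}(x)=-\sum_{t=1}^T\theta_t\Delta_t+\sum_{t\in\mathcal A^-}\nu_t\,(w_{t+1}^--\Delta_{t+1})+\sum_{t\in\mathcal A^+}\nu_t\,(w_{t+1}^++\Delta_{t+1}). \tag{3}$$

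Conversely, every inequality has *parameters* $(\theta',\nu')$, possibly of either sign. They are defined by requiring that $\Lambda_{\theta',\nu'}$ have the same coefficients as the inequality on $r_1,\dots,r_{T-1}$ and on the reserves appearing in (3). They are unique up to adding a constant to $\theta'$.

A *run* consists of an admissible interval $[h,k]\subseteq[1,T-1]$, a feasible output $r$ on it, and *labels* $p_h,\dots,p_{k+1}$. Its increment $\Delta_t$ lies in a range $J_t$, where $J_h=[0,a]$, $J_{k+1}=[-a,0]$, and $J_t=[-V,V]$ otherwise. A step with $p_t=\theta_t$ is a *tie*. For $t\in[h,k]$, put
$$\sigma_t=\begin{cases}-1,&t\in\mathcal A^-\text{ and }r_t<V,\\ +1,&t\in\mathcal A^+\text{ and }r_t>C-V,\\ 0,&\text{otherwise.}\end{cases}$$

A *certificate* is a finite family of runs whose intervals are uncrossed and each of which satisfies the following conditions.

- **(C1)** $\Delta_t=\max J_t$ if $p_t>\theta_t$, and $\Delta_t=\min J_t$ if $p_t<\theta_t$.
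- **(C2)** $p_{t+1}=p_t+\sigma_t\nu_t$ for $t\in[h,k]$.
- **(C3)** $r_t\ne V$ on $\mathcal A^-$, $r_t\ne C-V$ on $\mathcal A^+$, and $k\notin\mathcal A^+$.
- **(C4)** Some tie, called an *anchor*, has $\Delta_t$ in the interior of $J_t$. Moreover, $0<r_t<C$ whenever $s\le t<s'$ for two ties $s,s'$.

**Proposition 2.** *Given a certificate and steps $i,j$ with $\theta_i>\theta_j$, there is a facet of $\mathrm{conv}(P)$ whose parameters satisfy $\theta'_i>\theta'_j$ and*
$$\theta'_{s'}-\theta'_s=\sum_{t=s}^{s'-1}\sigma_t\nu'_t \tag{4}$$
*for every run and every two of its ties $s<s'$. The same holds for $P^-$ if $\mathcal A^+=\emptyset$, and for $P^+$ if $\mathcal A^-=\emptyset$.*

*Proof.* See Supplement EC.2.1. □

The intuition is as follows. Without reserves, equation (4) can only say that two parameters are equal. A reserve shifts the labels of all runs on one side of a threshold by the same amount. It can therefore force two *differences* of parameters to be equal, which is enough to perform addition.

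In what follows, $b=a/2$. Each table column lists $\theta_t$ and the outputs $r_t$ after step $t$, and a dash means offline.

### 4.2. The Threshold for Unit Coefficients

**Theorem 2.** *Suppose that $C>a+2V$, or that $C>2V$ and $L\ge4$. Then, for some $T=O(L)$, $\mathrm{conv}(P)$ has a facet with coefficient 1 on a reserve variable and coefficient 2 on a generation variable. Hence, for $L\ge4$, all facets have unit coefficients for all horizons if and only if $\overline C-\underline C\le2V$.*

*Proof.* We discuss two cases, initially with $L\le5$.

**Case 1: $C>a+2V$.** Take $T=15$, $\mathcal A^-=\{4\}$, $\mathcal A^+=\emptyset$, $\nu_4=1$, and the runs in Table 1.

**Table 1.** A certificate using regulation-down reserve (labels in parentheses)

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\theta_t$ | 1 | 1 | 1 | 2 | 0 | 2 | 0 | 2 | 1 | 2 | 1 |
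| X (2) | a | V+a | 2V+a | V+a | 2V+a | V+a | 2V+a | V+a | 2V+a | V+a | 2V+a |
| Y (1) | b | V+b | 2V+b | V+b | 2V+b | V+b | 2V+b | V+b | V+b | b | – |
| W (2→1) | – | a | V+a | a | V+a | a | V+a | a | a | – | – |
| U (1→0) | – | b | V+b | b | V+b | b | – | – | – | – | – |

Steps 12–15 have $\theta_t=2$. In these steps X moves to $V+a$, $a$, and $b$, and then shuts down. The four intervals are nested, and (C1)–(C4) can be read from the table. Anchors of X, Y, W, and U are steps 14, 1, 9, and 2.

Apply Proposition 2 and scale so that $\theta'_4-\theta'_3=1$. Run Y gives $\theta'_9=\theta'_3$, and W gives $\theta'_9=\theta'_4-\nu'_4$. Thus $\nu'_4=1$. Run U gives $\theta'_7=\theta'_3-1$, and X gives $\theta'_8=\theta'_4$. The coefficient of $w_5^-$ is therefore 1, and that of $r_7$ is $\theta'_8-\theta'_7=2$.

**Case 2: $2V<C\le a+2V$ and $L\ge4$.** Choose $0<\varepsilon<C-2V$ and let $m=(a+V)/2$. Take $T=12$, $\mathcal A^+=\{5\}$, $\mathcal A^-=\emptyset$, $\nu_5=1$, and the runs in Table 2.

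**Table 2.** A certificate using regulation-up reserve

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\theta_t$ | 0 | 0 | 0 | 1 | 0 | 2 | 0 | 2 | 1 | 2 | 2 | 1 |
| X (0→1) | ε | V+ε | 2V+ε | V+ε | 2V+ε | V+ε | 2V+ε | V+ε | 2V+ε | V+ε | ε | – |
| Y (1→2) | – | a | V+a | m | V+m | m | V+m | V | 2V | V | 0 | – |
| W (1) | – | – | – | ε | V+ε | ε | V+ε | ε | – | – | – | – |
| U (0) | – | ε | V+ε | ε | V+ε | ε | – | – | – | – | – | – |

Since $V+\varepsilon<C-V<V+m$, exactly X and Y change labels. Anchors of X, Y, W, and U are steps 1, 4, 4, and 2. The only non-nested intervals are those of W and U, which share $3<L$ periods. Thus the table is a certificate.

Scale the facet so that $\theta'_4-\theta'_3=1$. Run W gives $\theta'_9=\theta'_4$, and X gives $\theta'_9=\theta'_3+\nu'_5$, so $\nu'_5=1$. Run U gives $\theta'_7=\theta'_3$, and Y gives $\theta'_8=\theta'_4+1$. The coefficients of $w_6^+$ and $r_7$ are therefore 1 and 2.

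For $L>5$, we lengthen the runs by inserting pairs of steps in which all online runs move by $V$ and return. In Table 1, insert $L$ up/down pairs with $\theta$-values $(1,2)$ after step 2. In Table 2, insert $L$ down/up pairs with values $(1,0)$ after step 3, and $L$ with values $(2,1)$ after step 7. The conditions and equations above are preserved, and in Table 2 the runs W and U still share three periods.

The final assertion follows from Theorem 1(b). □

### 4.3. Arbitrary Coefficients with One Reserve Product

Next, we allow the generation range to grow. The implicit constants in the following theorem are absolute.

**Theorem 3.** *Fix $V,a,L,\ell$ and a nonzero vector $c\in\mathbb Z^n$.*

*(a) There is $T=O(Ln\log(1+\|c\|_1))$ such that, for every $C\ge TV$, some facet of $\mathrm{conv}(P^-)$ has coefficients $c_1,\dots,c_n$ on $n$ consecutive generation variables.*

*(b) There is $N=O(L+n+\|c\|_1)$ such that, for every $C\ge NV$, the same holds for $\mathrm{conv}(P^+)$ with some $T=O(C/V)$.*

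*In both cases, $\mathrm{conv}(P)$ also has such a facet.*

*Proof.* See Supplement EC.2.2. □

### 4.4. Exponential Coefficients for a Fixed Generator

Finally, we fix the generator and let only the horizon grow. The two reserve products now work together. Regulation-down reserve produces a short run with twice the current label. Regulation-up reserve then transfers that label to a long run, so that the construction can be repeated within the same output range.

Let $\rho(T)$ be the largest ratio between the absolute values of two nonzero continuous coefficients in a facet of $\mathrm{conv}(P)$.

**Theorem 4.** *Fix a generator with $C>6V$ and arbitrary $L,\ell$. There is $T_0=O(C/V)$ such that, whenever $n\ge1$ and $T\ge(2L+20)n+T_0$, one facet of $\mathrm{conv}(P)$ has each of $1,2,4,\dots,2^{n-1}$ both as a regulation-up and as a regulation-down coefficient. If the data are rational, then $\rho(T)=2^{\Theta(T)}$.*

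*Proof.* See Supplement EC.2.3. □

**Remark 2.** A single scenario is a special scenario tree, so Theorems 2–4 also apply to any description intended for all trees. We claim Theorem 1 only for one scenario. The theorems concern the original variables and do not restrict the size of extended formulations.

## 5. Conclusions

Reserves change the kind of facets that the single-generator polytope has. In the one-scenario model studied here, unit coefficients suffice without reserves and for a range of at most two ramps. For a sufficiently large range, one reserve product produces arbitrary coefficient vectors. With both products, every fixed generator with a range above six ramps has exponentially large coefficients. For these generators, exact separation needs a method that can produce such coefficients, for example a cut-generating linear program as in Knueven et al. (2018).

Three questions remain open. We have not determined whether unit coefficients suffice when $L\le3$ and $2V<C\le a+2V$. We do not know the smallest range that allows exponential growth. We also do not know whether one reserve product can cause such growth for a fixed generator.

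## References

Damcı-Kurt, P., S. Küçükyavuz, D. Rajan, A. Atamtürk. 2016. A polyhedral study of production ramping. *Mathematical Programming* **158** 175–205.

De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* **17**(3) 806–821.

Elgersma, M. B., K. I. Aardal, M. M. de Weerdt, G. Morales-España. 2026. Tight formulations for unit commitment with different levels of details – Part I: Models and theoretical insights. arXiv:2607.07421.

Frangioni, A., C. Gentile. 2006. Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research* **54**(4) 767–775.

Gentile, C., G. Morales-España, A. Ramos. 2017. A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. *EURO Journal on Computational Optimization* **5** 177–201.

Guan, Y., K. Pan, K. Zhou. 2018. Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions* **50**(8) 735–751.

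Hoffman, A. J. 1963. On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics* **7** 317–327.

Huang, J., K. Pan, Y. Guan. 2021a. Multistage stochastic power generation scheduling co-optimizing energy and ancillary services. *INFORMS Journal on Computing* **33**(1). doi:10.1287/ijoc.2019.0933.

Huang, J., K. Pan, Y. Guan. 2021b. Cutting planes for security-constrained unit commitment with regulation reserve. *IISE Transactions* **53**(4).

Knueven, B., J. Ostrowski, J. Wang. 2018. The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing* **30**(4). doi:10.1287/ijoc.2017.0802.

Pan, K., Y. Guan. 2016. A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184.

Pan, K., Y. Guan. 2017. Convex hulls for the unit commitment polytope. arXiv:1701.08943.

Rajan, D., S. Takriti. 2005. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

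Tian, B., K. Pan, C.-L. Li. 2026. A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26**(2) 305–321.

---

# Supplement

## EC.1. Proofs for the Special Cases

### EC.1.1. Proof for Proposition 1

Call $\lambda\ge0$ *consistent* if $\sum_I\lambda_I(y^I,u^I)=(\bar y,\bar u)$. This is equivalent to prescribing the total weight that starts and the total weight that ends in each period. The starting weights are $\bar y_0$ and $\bar u_h$ for $h>0$. The ending weights are $\bar y_T$ and $\bar y_k-\bar y_{k+1}+\bar u_{k+1}$ for $k<T$.

**(Decomposition)** Splitting schedules into their online intervals shows that every point of the fiber lies in $\sum_I\lambda_IR(I)$ for some consistent $\lambda$.

Conversely, the feasible commitments are the source–sink paths of the following acyclic network. It has a start node and an end node for each period, and an *online arc* from start $h$ to end $k$ for each admissible $[h,k]$. Other arcs lead from end $k$ to start $h$ when $h-k-1\ge\ell$, from the source to every start, from every end to the sink, and from the source to the sink.

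Take a unit flow representing $(\bar y,\bar u)$. Replacing its values on the online arcs by any consistent $\lambda$ preserves flow conservation. A path decomposition of the new flow shows that $\sum_I\lambda_IR(I)$ is contained in the fiber.

**(Uncrossing)** Let $I=[h,k]$ and $I'=[h',k']$ satisfy $h<h'\le k<k'$ and $k-h'+1\ge L$. Their union and intersection are admissible. We claim that
$$R(I)+R(I')\subseteq R(I\cup I')+R(I\cap I'). \tag{EC.1}$$

Given outputs $r$ and $r'$, assign their pointwise maximum to $I\cup I'$ and their pointwise minimum to $I\cap I'$. Both satisfy the capacity, ramping, start-up, and shut-down limits. In each period, the sum of the two outputs and the sum of the two bounds $\underline e_t$ are unchanged. The sum of the bounds $\overline e_t$ is also unchanged, except at $t=k+1$, where it can only increase. By (2), the original total reserves can be divided between the new schedules. This proves (EC.1).

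For a point $x$ of the fiber, the consistent $\lambda$ with $x\in\sum_I\lambda_IR(I)$ form a compact set. Choose one that maximizes $\sum_I\lambda_I|I|^2$. Its support is uncrossed. Otherwise, moving a small weight from $I,I'$ to $I\cup I',I\cap I'$ would keep $\lambda$ in this set and increase the sum.

**(Uniqueness)** Suppose that $\lambda\ne\lambda'$ are consistent and have uncrossed supports. Choose an interval $[h',k]$ on which they differ, with $k$ smallest and then $h'$ largest. We may assume $\lambda_{[h',k]}<\lambda'_{[h',k]}$.

Equality of the weights ending at $k$ gives $h<h'$ with $\lambda_{[h,k]}>0$. Equality of the weights starting at $h'$ gives $k'>k$ with $\lambda_{[h',k']}>0$. Since $[h',k]$ is admissible with $h'>0$ and $k<T$, it has at least $L$ periods. Thus the support of $\lambda$ is not uncrossed, a contradiction.

Hence the same $\lambda$ serves every point of the fiber. The proof is unchanged when reserve variables are deleted. □

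### EC.1.2. Proof for Theorem 1

Consider a facet with continuous coefficient vector $\gamma\ne0$, and let $F_I$ be the face of $R(I)$ that maximizes $\gamma$. Near a relative interior point of the facet, the convex hull coincides with a half-space. Hence $\gamma$ exposes a face of codimension one in the fiber through that point. By Proposition 1, this face is $\sum_I\lambda_IF_I$. We obtain:

$(*)$ *Every linear function of $x$ that is constant on each $F_I$ is a multiple of $\gamma$.*

We also use an elementary fact about polytopes defined by bounds on the $r_t$ and by $|r_t-r_{t-1}|\le V$. At a relative interior point of a face, divide the periods into maximal intervals linked by tight ramping constraints. Call such an interval a *block* if it contains no tight bound. The indicator vectors of the blocks span the directions of the face.

**Part (a).** Put $\theta_0=0$ and $\theta_{t+1}=\theta_t+\gamma_t$. Every block $[s,t]$ of every $F_I$ satisfies $\theta_{t+1}=\theta_s$. Choose $f:\mathbb R\to\{0,1\}$ that is not constant on the $\theta_t$, and put $\gamma'_t=f(\theta_{t+1})-f(\theta_t)$. Then $\gamma'\ne0$, and it sums to zero over every block. By $(*)$, $\gamma$ is proportional to $\gamma'$, whose entries lie in $\{0,\pm1\}$.

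**Part (b).** By Remark 1, it suffices to consider $P$. Write
$$\gamma^\top x=\sum_t\big[\alpha_tr_t+\beta_t^+(r_t+w_t^+)-\beta_t^-(r_t-w_t^-)\big],$$
and put $\beta^\pm_{T+1}=0$.

A reserve with a negative coefficient vanishes on the facet, which is then its nonnegativity constraint. So assume $\beta^\pm\ge0$. If $\beta_0^+>0$ or $\beta_0^->0$, then $r_0+w_0^+$ or $r_0-w_0^-$, respectively, is constant on each $F_I$, and $(*)$ finishes the proof. So assume also $\beta_0^\pm=0$.

*1) Eliminating the reserves.* On $F_I$, each reserve with a positive coefficient attains its upper bound in (2). Thus, for $I=[h,k]$, the outputs occurring in $F_I$ are the maximizers of
$$G_I(r)=\sum_{t=h}^k\alpha_tr_t+\sum_{t=h}^{k-1}\big[\beta^+_{t+1}\min\{r_t+V,C\}-\beta^-_{t+1}\max\{r_t-V,0\}\big].$$
Since $C-V\le V$, the slope in $r_t$ for $t<k$ equals
$$d_t^1=\alpha_t+\beta^+_{t+1},\qquad d_t^2=\alpha_t,\qquad d_t^3=\alpha_t-\beta^-_{t+1}$$
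on $(0,C-V)$, $(C-V,V)$, and $(V,C)$, respectively. For $t=k$, it equals $d_t^2$. These triples satisfy $d_t^1\ge d_t^2\ge d_t^3$ and determine $\gamma$.

Subdivide the output polytope by the hyperplanes $r_t=C-V$ and $r_t=V$. In each cell, the maximizers of $G_I$ form a face, possibly empty. The applicable slopes sum to zero over each block of this face.

Now let $\gamma'$ be defined by other triples with two properties: they sum to zero over all these blocks, and its reserve coefficients vanish wherever those of $\gamma$ do. On $F_I$, the function $\gamma'^\top x$ equals a constant plus the analogue of $G_I$. That analogue is constant on the maximizers in each cell. Since the set of maximizers is connected, $\gamma'$ is constant on $F_I$. By $(*)$, it is a multiple of $\gamma$.

*2) Signs of the slopes.* Split each block wherever the partial sum of its slopes is zero, and call the resulting intervals *pieces*. Let $[s,t]$ be a piece, and let $S_\tau$ be the sum of its slopes through period $\tau$, with $S_{s-1}=0$. For $s\le\tau<t$, we have $S_\tau\ne0$.

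If $r_{\tau+1}=r_\tau+V$, the part of the block through $\tau$ can be raised slightly, so optimality gives $S_\tau<0$. If $r_{\tau+1}=r_\tau-V$, we likewise obtain $S_\tau>0$.

Because $0<r_\tau<C\le2V$ on a block, upward and downward ramps alternate. Therefore each period $s\le\tau<t$ is of one of two types:

- $r_\tau<C-V$, and its slope is $d_\tau^1=S_\tau-S_{\tau-1}<0$;
- $r_\tau>V$, and its slope is $d_\tau^3=S_\tau-S_{\tau-1}>0$.

Call a period $\tau\in[0,T]$ *open* if $d_\tau^1<0$ or $d_\tau^3>0$. These alternatives exclude each other, and we denote the corresponding slope by $d_\tau$. Cut the horizon into *segments* after every period that is not open. Each piece lies in one segment and uses the slope $d_\tau$ in all its periods except possibly the last.

*3) Rounding.* Choose a segment with a nonzero triple. On it, define $\theta$ by $\theta_{\tau+1}=\theta_\tau+d_\tau$, starting from zero. The equation of a piece $[s,t]$ in this segment has the form $\theta_t+d_t^i=\theta_s$.

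For a nondecreasing $f:\mathbb R\to\{0,1\}$, define
$$\hat d_\tau^{\,i}=f(\theta_\tau+d_\tau^i)-f(\theta_\tau)$$
on the segment and $\hat d_\tau^{\,i}=0$ elsewhere. Choose $f$ so that $\hat d\ne0$. By telescoping, the new slopes sum to zero over every piece. Equal entries of a triple remain equal, so zero reserve coefficients remain zero. By step 1, after positive scaling we have $d=\hat d$.

It follows that $\alpha_t\in\{0,\pm1\}$ and $\beta_t^\pm\in\{0,1\}$. It remains to check the coefficient $\alpha_t+\beta_t^+-\beta_t^-$ of $r_t$ for $t\ge1$. If $t-1$ is open, its three slopes have the same strict sign and are therefore equal, so $\beta_t^\pm=0$. Otherwise, $t-1$ and $t$ lie in different segments, so $\beta_t^+=\beta_t^-=0$ or $\alpha_t=0$. In each case the coefficient lies in $\{0,\pm1\}$. □

## EC.2. Proofs for Multi-Period Facets

### EC.2.1. Proof for Proposition 2

Associate with each run a point of $P$ by setting the reserves appearing in (3) to their upper bounds in (2) and all other reserves to zero.

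**(Optimality)** Fix a run with interval $I=[h,k]$, and let the output vary. With this choice of reserves,
$$w_{t+1}^--\Delta_{t+1}=\min\{r_t,V\}\quad(t\in\mathcal A^-\cap I),$$
$$w_{t+1}^++\Delta_{t+1}=\min\{V,C-r_t\}\quad(t\in\mathcal A^+\cap I).$$
The second identity uses $k\notin\mathcal A^+$. The reserve terms with $t\notin I$ are constant. Denote the displayed concave functions by $\phi_t(r_t)$, and put $\phi_t=0$ for other $t$. Summation by parts gives
$$\Lambda_{\theta,\nu}=\text{constant}+\sum_{t=h}^{k+1}(p_t-\theta_t)\Delta_t+\sum_{t=h}^{k}\big[(p_{t+1}-p_t)r_t+\nu_t\phi_t(r_t)\big].$$

By (C1), the run maximizes every term of the first sum. By (C3), $\phi_t$ has derivative $-\sigma_t$ at the run's output. Thus (C2) makes each concave term of the second sum stationary. The run therefore maximizes $\Lambda_{\theta,\nu}$ over $R(I)$.

**(Existence of a facet)** Let $\bar z$ be the average of the points associated with the runs. Their intervals are uncrossed, so Proposition 1 shows that $\bar z$ maximizes $\Lambda_{\theta,\nu}$ over its fiber. By linear programming duality, there is a valid inequality
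$$\Lambda_{\theta,\nu}(x)\le g(y,u), \tag{EC.2}$$
with $g$ affine, that is tight at $\bar z$ and is a positive combination of facet inequalities. Since $\theta_i>\theta_j$, one of these facets has $\theta'_i>\theta'_j$.

This facet is tight at every feasible point where (EC.2) is tight. In particular, for each run it is tight at every maximizer of $\Lambda_{\theta,\nu}$ over $R(I)$.

**(The equations)** Let $s<s'$ be two ties of a run, one of which is an anchor. Add a small $\delta\ne0$ to $r_s,\dots,r_{s'-1}$, and reset the reserves as above. Only the increments $\Delta_s$ and $\Delta_{s'}$ change. The anchor permits either sign of $\delta$, and the other tie permits at least one.

By (C3) and (C4), the perturbed output is feasible and has the same $\sigma_t$. It still satisfies (C1) and (C2), so it is also a maximizer. The facet is tight at both points, and subtraction gives
$$\delta\Big(\theta'_{s'}-\theta'_s-\sum_{t=s}^{s'-1}\sigma_t\nu'_t\Big)=0.$$
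Comparing any two ties through an anchor proves (4). The same argument applies to $P^-$ and $P^+$. □

### EC.2.2. Proof for Theorem 3

Choose integers $m_0,\dots,m_n$ with $m_i-m_{i-1}=c_i$ and minimum 1. Their maximum $M$ satisfies $2\le M\le\|c\|_1+1$.

**Common construction.** We use a set $\mathcal S\subseteq[0,M]$ of integers containing $0$ and every $m_i$. We also use a *program* of $H\ge L$ consecutive steps whose set of $\theta$-values is exactly $\mathcal S$. Both are specified below, and all periods of $\mathcal A^\pm$ lie in the program. Assume $C\ge(2H+4)V$.

For each $q\in\mathcal S$, create a run with constant label $q$, called a *register*, as follows.

1. The $H+2$ steps before the program have $\theta_t=0$. In these steps the register starts at $a$ and climbs at full rate to $a+(H+1)V$.
2. During the program, it moves by $+V$, $0$, or $-V$ according as $q>\theta_t$, $q=\theta_t$, or $q<\theta_t$.
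3. The $2H+2$ steps after the program have $\theta_t=M$. The register descends at full rate to $a$ and then shuts down.

During the program, its output lies in $[a+V,\,a+(2H+1)V]\subset(V,C-V)$, so all its $\sigma_t$ vanish. A program step with $\theta_t=q$ is an anchor. The registers thus satisfy (C1)–(C4), and their intervals are nested because they start together.

For any certificate containing the registers, (4) gives $\theta'_t=f(\theta_t)$ throughout the program, for some $f:\mathcal S\to\mathbb R$. By Proposition 2, we may choose and scale the facet so that $f(0)=0$ and $f(1)=1$.

In both parts, we add runs that force $f(q)=q$. The program will also contain consecutive steps with values $m_0,\dots,m_n$, such that the $n$ outputs between them occur in no reserve term of (3). Their coefficients are then $f(m_i)-f(m_{i-1})=c_i$.

**Part (a).** Let $\mathcal S$ be the closure of $\{0,m_0,\dots,m_n\}$ under halving with rounding in either direction. Each $m_i$ contributes at most two numbers per halving, so $|\mathcal S|=O(n\log M)$.

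For each $q\in\mathcal S$ with $q\ge2$, put $q'=\lfloor q/2\rfloor$ and $q''=\lceil q/2\rceil$. Add the following steps to the program, with two new runs.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\theta$ | $q'$ | $q'$ | $q$ | 0 | $q''$ | $q''$ | $q''$ |
| W ($q\to q''$) | a | V+a | a | V+a | a | b | – |
| U ($q'\to0$) | b | V+b | b | – | – | – | – |

The pair of steps 2–3 is performed $L$ times. The period after the last copy of step 3 belongs to $\mathcal A^-$ and has weight $q'$. Steps 6 and 1 are anchors of W and U. Both runs satisfy (C1)–(C4), and all intervals in the family are nested or disjoint.

If $\nu'$ is the facet parameter of this reserve, then (4) gives
$$f(0)=f(q')-\nu',\qquad f(q'')=f(q)-\nu'.$$
Thus $f(q)=f(q')+f(q'')$, and induction gives $f(q)=q$.

End the program with the values $m_0,\dots,m_n$. We have $H=O(Ln\log M)$ and may take $T=4H+4$. Then $C\ge TV$ implies the assumed bound on $C$.

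**Part (b).** Let $\mathcal S=[0,M]$. The program consists, in order, of

- $L$ pairs with values $(1,0)$;
- the values $m_0,\dots,m_n$, followed by $n+1$ zeros;
- the pairs $(i+1,i)$ for $i=0,\dots,M-1$.

In the last group, the period after each pair with $i\le M-2$ belongs to $\mathcal A^+$ and has weight 1. Thus $H=O(L+n+M)$, and we take $N=2H+4$.

We add two runs U and W with initial labels 0 and 1. If $C-a$ is not a multiple of $V$, both start at $a$ in a step with $\theta=0$. Otherwise, U starts at $0$ and W at $b$ in a step with $\theta=1$. They then climb at full rate, with $\theta=0$, until both lie in $(C-V,C)$, and the program begins. This climb has more than $H+2$ steps, so the registers start after U and W.

During the program, both runs descend by $V$ when $\theta_t$ is at least the label of W, and climb by $V$ otherwise. Their outputs stay in $(0,C)$ and return to $(C-V,C)$ at every period of $\mathcal A^+$. Hence their labels during the pair $(i+1,i)$ are $i$ and $i+1$, and each has a tie in that pair. Equation (4) gives
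$$f(i+1)-f(i)=f(i+2)-f(i+1),\qquad 0\le i\le M-2,$$
because both sides equal the same reserve parameter. Thus $f(q)=q$.

It remains to end these two runs. After the program, they descend with $\theta=M$ until the output of U lies in $(0,V]$. By then all registers have shut down. In two steps with $\theta=M-1$, U moves to $b$ and shuts down while W climbs by $2V$. Finally, with $\theta=M$, W descends to $b$ and shuts down. The two shut-down steps are anchors. All intervals are nested, and $T=O(C/V)$.

The assertion for $\mathrm{conv}(P)$ follows from Remark 1. □

### EC.2.3. Proof for Theorem 4

**(Lower bound)** Choose $0<\eta<\min\{C-6V,V/2\}$. Two runs X and Y start at $b$ with label 0. In steps with $\theta=0$, they climb to $C-V-\eta$ and $C-V+\eta$. Their start-up steps are anchors. The last period of this phase belongs to $\mathcal A^+$ with weight 1, so the label of Y becomes 1.

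We next perform $n$ rounds, for $\mu=1,2,\dots,2^{n-1}$. At the beginning of round $\mu$, the labels of X and Y are 0 and $\mu$. Their outputs are always
$$C-jV-\eta\quad\text{and}\quad C-jV+\eta$$
for an integer $j\in[1,6]$, with $j=1$ between rounds. Both climb when $\theta=0$ and descend otherwise. Each round uses three new runs, as shown in Table EC.1.

**Table EC.1.** One doubling round

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8–10 | 11–14 | 15 | 16–20 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\theta$ | μ | 0 | 2μ | 0 | 2μ | μ | 2μ | 0 | 2μ | 2μ | 0 |
| $j$ | 2 | 1 | 2 | 1 | 2 | 3 | 4 | 3, 2, 1 | 2, …, 5 | 6 | 5, …, 1 |
| Z (2μ) | a | V+a | V+a | 2V+a | V+a | 2V+a | V+a | 2V+a, …, 4V+a | 3V+a, …, a | – | – |
| W (2μ→μ) | a | V+a | a | V+a | a | a | – | – | – | – | – |
| U (μ→0) | b | V+b | b | – | – | – | – | – | – | – | – |

The period after step 3 belongs to $\mathcal A^-$ with weight $\mu$. Exactly U and W have outputs below $V$ there.

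The period after step 10 belongs to $\mathcal A^+$ with weight $\mu$. Since $4V+a<C-V$, only Y has an output above $C-V$ there. Its label becomes $2\mu$.

To meet the minimum-up time, insert after step 1 a total of $L$ pairs with values $(0,2\mu)$, in which all five runs climb by $V$ and return. Steps 3, 6, and 1 are anchors of Z, W, and U.

After the last round, X and Y descend with $\theta=2^n$ until the output of X lies in $(0,V]$. In two steps with $\theta=0$, X moves to $b$ and shuts down, while Y climbs to at most $3V+2\eta<C$. With $\theta=2^n$, Y then descends to $b$ and shuts down.

All runs satisfy (C1)–(C4), and their intervals are nested or disjoint. The certificate uses $(2L+20)n+O(C/V)$ steps. It extends to longer horizons by appending steps in which all runs are offline.

Apply Proposition 2. The label of X never changes, so $\theta'$ is constant on its ties, and we normalize this constant to zero. In a given round, number the steps as in the table and put $\kappa=\theta'_1$. Let $\nu'_-$ and $\nu'_+$ be the two reserve parameters of the round. Equation (4) gives
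$$
\begin{aligned}
\text{U}:&\quad 0=\theta'_4=\kappa-\nu'_-, &\qquad \text{W}:&\quad \theta'_6=\theta'_3-\nu'_-,\\
\text{Z}:&\quad \theta'_{11}=\theta'_3, &\qquad \text{Y}:&\quad \theta'_6=\kappa,\quad \theta'_{11}=\kappa+\nu'_+.
\end{aligned}
$$
It follows that $\nu'_-=\nu'_+=\kappa$ and $\theta'_{11}=2\kappa$.

Step 11 of this round and step 1 of the next are ties of Y, with no label change between them. Hence $\kappa$ doubles from round to round. Proposition 2 lets us choose $\kappa>0$ in the first round, and we scale it to 1. This gives the stated facet and $\rho(T)\ge2^{\Omega(T)}$.

**(Upper bound)** For rational data, rescale the unit of power so that $a,V,C$ are integers. This does not change $\rho(T)$. For a fixed commitment, the constraints on $r_t$, $r_t+w_t^+$, and $r_t-w_t^-$ are bounds and difference constraints with integer right-hand sides. Thus all vertices of $\mathrm{conv}(P)$ are integral.

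As in the dynamic programs of Guan et al. (2018), the integer points of $P$ correspond to the source–sink paths of a layered network. A node records the variables of one period and the remaining minimum-up or minimum-down obligation. Each layer has $O(1)$ nodes, because the generator is fixed. For an arc $e$, let $z_e$ contain the period's variables recorded at its head and zeros elsewhere, with $z_e=0$ for arcs into the sink.

By longest-path duality, $\gamma^\top z\le\delta$ is valid for $P$ if and only if there are node potentials $\pi$ with
$$\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)}\ge\gamma^\top z_e\ \text{ for all }e,\qquad \delta\ge\pi_{\mathrm{sink}}-\pi_{\mathrm{source}}.$$
These constraints define a cone in $O(T)$ variables, with integer rows of Euclidean norm $O(1)$. By Cramer's rule and Hadamard's inequality, the cone is generated by integer vectors whose entries have absolute value $2^{O(T)}$.

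Since $\mathrm{conv}(P)$ is full-dimensional, each facet inequality spans an extreme ray of the cone of valid inequalities. It is therefore a positive multiple of the projection of one of these generators. Hence $\rho(T)\le2^{O(T)}$. □
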